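# The Price of Never Accepting a Harmful Arm in Multi-Armed Bandits with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the abstention model of Yang, Jin and Tan, an agent can observe an arm without accepting its reward. We ask what it costs to use this option as a safeguard: with probability $1-\delta$, the agent must never accept an arm that is worse than abstaining. With $K$ arms, horizon $T$ and a fixed abstention reward, the minimax regret is of order
$$\sqrt{KT}\,\log^{1/4}(K/\delta)+\sqrt{T\log(1/\delta)}.$$
The fourth root is necessary even for constant $\delta$. Adding an abstention rule to a minimax optimal bandit algorithm cannot achieve it, since every such policy pays a square root. With a fixed abstention regret, the minimax rate has five phases and is not monotone in the cost of abstaining. In each setting, one algorithm attains both the minimax rate and the optimal asymptotic constant. That constant equals the unconstrained one when $\log(1/\delta)=o(\log T)$.

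## 1 Introduction

A bandit algorithm normally learns that an arm is bad by suffering its rewards. Yang, Jin and Tan (2026) proposed a model that breaks this link. Their agent may abstain while pulling an arm. It then still sees the outcome, but it incurs a fixed regret or collects a fixed reward. For both variants they gave algorithms that are asymptotically and minimax optimal.

Their motivating examples concern protection. A treatment can be tried under insurance, and an advertising platform can be tried under a fixed-price contract. Their algorithms, however, do not use this protection by default. The fixed-reward algorithm accepts the first pull of every arm, however bad. After an initial period, the fixed-regret algorithm abstains only when it has evidence against the chosen arm.

A cautious decision maker would reverse the burden of proof and keep the insurance until the arm is shown not to need it. Call an arm *harmful* if accepting it is worse in expectation than abstaining. We ask:

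> How much regret is necessary if, with probability at least $1-\delta$, no harmful arm is ever accepted?

The obvious policy runs an optimal bandit algorithm and accepts only the arms certified by a confidence bound. This suggests a regret of order $\sqrt{KT\log(K/\delta)}$, while the known lower bound is $\sqrt{KT}$. We show that neither is the correct rate.

**Main contributions.**

(i) In Section 2, we formulate the safety requirement. It is compatible with sublinear regret only because abstention comes with an observation.

(ii) In the fixed-regret setting, we determine the minimax regret up to universal constants. The two phases of the unconstrained problem become five. Our algorithm also retains the unconstrained asymptotic constant.

(iii) In the fixed-reward setting, we prove matching minimax bounds with the factor $\log^{1/4}(K/\delta)$. The same algorithm attains the exact asymptotic constant for $\delta=T^{-a+o(1)}$, for every $a\ge0$.

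(iv) In that setting we also show that an optimal safe agent must use a sampling rule that is suboptimal for canonical bandits, and that it must know the horizon. The minimax rate is unchanged if safety is measured by expected total harm.

### 1.1 Related Work

**Canonical multi-armed bandits.** The asymptotic theory goes back to Lai and Robbins (1985). Ménard and Garivier (2017) and Jin et al. (2023) attain its constant together with the minimax rate. We use such an algorithm as a black box.

**Machine learning with abstention.** Our model is that of Yang et al. (2026), who impose no constraint on the accepted arms. Neu and Zhivotovskiy (2020) study abstention with full information. Huang et al. (2026) let a best-arm identification procedure abstain from its final recommendation. Our requirement is closer in spirit to "knows what it knows" learning (Li et al., 2008), where every prediction that is made must be accurate.

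**Safe exploration and multiple testing.** Conservative bandits (Wu et al., 2016) constrain cumulative reward, so good rounds can pay for harmful ones. Chen et al. (2022) penalize each unsafe pull and make logarithmically many of them. Moradipari et al. (2020) enforce a constraint in every round by exploiting linear structure. Jamieson and Jain (2018) certify arms above a baseline with error control, and measure sample complexity. To our knowledge, the constrained regret problem below has not been studied.

## 2 Problem Setup

**Multi-armed bandits with abstention.** There are $K\ge2$ arms with means $\mu\in\mathbb R^K$. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. In round $t\le T$, the agent chooses an arm $A_t$ and either *accepts* it ($B_t=0$) or *abstains* ($B_t=1$). In both cases it then observes an independent draw from $\mathcal N(\mu_{A_t},1)$. Abstaining is worth
$$\theta=\begin{cases}\mu_*-c&\text{in the fixed-regret setting (RG), where }c>0,\\ c&\text{in the fixed-reward setting (RW), where }c\in\mathbb R.\end{cases}$$
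Arm $i$ is *harmful* if $\mu_i<\theta$. Policies may be randomized and may depend on $K,T,c,\delta$.

**Definition 1 (Safety).** A policy is *$\delta$-safe* if, for every $\mu\in\mathbb R^K$,
$$\mathbb P_\mu(\exists t\le T:\ B_t=0\text{ and }\mu_{A_t}<\theta)\le\delta.$$

*Remark 1.* Suppose that abstaining revealed nothing. The first accepted arm would then have the same law on every instance. A $\delta$-safe policy would abstain throughout with probability at least $1-2\delta$, and its regret would be linear whenever $\theta<\mu_*$.

**Regret minimization.** The regret is
$$R_\mu(T)=\mathbb E\sum_{t=1}^T\big(\mu_*\vee\theta-(1-B_t)\mu_{A_t}-B_t\theta\big).$$
We write $R^{\rm RG}_\mu$ or $R^{\rm RW}_\mu$ according to the setting. Every summand is nonnegative.

Let $N_i^{(0)}$ and $N_i^{(1)}$ count the accepted and the abstained pulls of arm $i$, and let $N_i$ be their sum. Then
$$R_\mu(T)=\sum_i(\mu_*\vee\theta-\mu_i\vee\theta)\,\mathbb EN_i+\sum_{i:\mu_i<\theta}(\theta-\mu_i)\,\mathbb EN_i^{(0)}+\sum_{i:\mu_i>\theta}(\mu_i-\theta)\,\mathbb EN_i^{(1)}.\tag{1}$$
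The first sum is at most the canonical regret $R^{\rm CA}_\mu(T)=\sum_i\Delta_i\mathbb EN_i$. We call the second sum the *expected harm*.

In asymptotic statements, $\mu$ and $c$ are fixed, arm 1 is the unique best arm, and there is one policy and one level $\delta_T$ for each horizon.

**Definition 2 (Consistency).** Such a family of policies is *consistent* if $R_\mu(T)=o(T^b)$ for every $b>0$ and every $\mu$ with a unique best arm.

**Base algorithm.** Fix canonical bandit algorithms $\mathrm{ALG}_n$, one for each horizon $n$, whose pull counts $M_i(n)$ satisfy:

- **(P1)** $\sum_i\Delta_i\mathbb EM_i(n)\le\alpha(\sqrt{Kn}+\sum_i\Delta_i)$ for all $\mu$ and $n$, with a universal constant $\alpha$.
- **(P2)** If the best arm is unique, then $\mathbb EM_i(n)\le(2+o(1))\Delta_i^{-2}\log n$ for each suboptimal arm $i$.

Less-Exploring Thompson Sampling has both properties (Jin et al., 2023; see also Yang et al., 2026, Appendix A). Property (P1) extends to instances with ties by continuity.

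**Other notations.** Throughout, $0<\delta\le1/20$, and
$$\ell=\log(1/\delta),\qquad L=\log(K/\delta).$$
The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## 3 Fixed-Regret Setting

Here an arm is harmful when $\Delta_i>c$. The agent can certify no arm, one arm, or all nearly optimal arms. These choices give the three terms of
$$\Psi^{\rm RG}=\min\Big\{cT,\quad \frac{K\ell}{c}+(cKT^2)^{1/3},\quad \frac{KL}{c}+\sqrt{KT}\Big\}.\tag{2}$$

**Algorithm 1 (Safe fixed-regret algorithm).** Run the option whose term in (2) is smallest, and stop after $T$ rounds.

- **Option 1.** Always abstain.
- **Option 2.** Set $m=\lceil800\ell/c^2+(T/(cK))^{2/3}\rceil$.
  1. In steps $k=0,1,\dots$, pair the surviving arms, giving one arm a bye if necessary.
  2. Pull each paired arm $m_k=\lceil m(3/2)^k\rceil$ times while abstaining. From each pair, keep the arm with the larger average in this step.
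  3. Once a single arm $I$ remains, pull and accept it in every round.
- **Option 3.** Set $h=L+\sqrt{\log(1+c^2T/K)}$ and $m=\lceil256h/c^2\rceil$. In epochs $k=1,2,\dots$:
  1. Make $m$ *screening* pulls of every arm while abstaining. Let $\bar\mu_{i,k}$ be the average of the $km$ screening samples of arm $i$.
  2. Set $\beta_k=\sqrt{2(h+\log(2k(k+1)))/(km)}$ and $S_k=\{i:\max_j\bar\mu_{j,k}-\bar\mu_{i,k}\le c-2\beta_k\}$.
  3. Resume $\mathrm{ALG}_T$, which sees only its own pulls. Accept exactly when $A_t\in S_k$. End the epoch after $kKm$ abstentions in this step.

Option 2 is a knockout tournament (Falahatgar et al., 2017). Like median elimination (Even-Dar et al., 2006), it avoids a union bound over the arms. In Option 3, further screening happens only after further abstentions, so its cost can be charged to them.

### 3.1 Upper Bounds

**Theorem 1.** *Algorithm 1 is $\delta$-safe. If $\log(1/\delta_T)=o(\log T)$, then*
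$$\limsup_{T\to\infty}\frac{R^{\rm RG}_\mu(T)}{\log T}\le2\sum_{i>1}\frac{\Delta_i\wedge c}{\Delta_i^2}.$$
*For all $\mu$ and $T$, we have $R^{\rm RG}_\mu(T)\lesssim\Psi^{\rm RG}+cK+\sum_i\Delta_i$. If $c\le1$ and $\mu\in[-2,2]^K$, then $R^{\rm RG}_\mu(T)\lesssim\Psi^{\rm RG}$.*

The proof is in Appendix B.1.

### 3.2 Lower Bounds

**Theorem 2.** *Every consistent family satisfies*
$$\liminf_{T\to\infty}\frac{R^{\rm RG}_\mu(T)}{\log T}\ge2\sum_{i>1}\frac{\Delta_i\wedge c}{\Delta_i^2}.$$
*If $c\le1$ and $T\ge K$, then every $\delta$-safe policy satisfies $\sup_{\mu\in[-2,2]^K}R^{\rm RG}_\mu(T)\gtrsim\Psi^{\rm RG}$.*

The first statement is the bound of Yang et al. (2026), restated for policies that know the horizon. The proof is in Appendix B.2.

**Asymptotic optimality.** When $\log(1/\delta_T)=o(\log T)$, safety leaves the leading term of the regret unchanged.

**Minimax optimality.** Let $x=c\sqrt{T/K}$. Then
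$$\Psi^{\rm RG}=\sqrt{KT}\,\min\{x,\ \ell/x+x^{1/3},\ L/x+1\}.$$
This minimum lies between $\psi(x)$ and $2\psi(x)$, where $\psi$ is as follows.

| Phase | Range of $x$ | $\psi(x)$ | Attained by |
|---|---|---|---|
| I | $x\le\ell^{1/2}$ | $x$ | Option 1 |
| II | $\ell^{1/2}\le x\le\ell^{3/4}$ | $\ell/x$ | Option 2 |
| III | $\ell^{3/4}\le x\le L^{3/4}$ | $x^{1/3}$ | Option 2 |
| IV | $L^{3/4}\le x\le L$ | $L/x$ | Option 3 |
| V | $x\ge L$ | $1$ | Option 3 |

Without the constraint, the profile is $x\wedge1$. With it, the profile has two peaks, of heights $\ell^{1/2}$ and $L^{1/4}$. Monotonicity fails because a larger $c$ makes each abstention more expensive but also makes certification easier.

## 4 Fixed-Reward Setting

Here an arm is harmful when $\mu_i<c$. The cost $\mu_*-c$ of abstaining is now unknown, so the agent cannot choose an option in advance. Our algorithm follows the base algorithm until a budget of abstentions runs out, and then commits to one arm.

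For $h\ge1$, $\lambda>0$ and $s\ge1$, define
$$w_{h,\lambda}(s)=\min\left\{\frac\lambda2+\frac h{\lambda s},\ \sqrt{\frac{2(h+\log(s(s+1)))}{s}}\right\}.$$
A sample of size $s\ge1$ *passes the test $(h,\lambda)$* if its average is at least $c+w_{h,\lambda}(s)$. An empty sample fails. The first expression is the classical linear boundary (Robbins, 1970), and it controls the worst case. The second gives the asymptotic constant.

**Algorithm 2 (Safe fixed-reward algorithm).** Set
$$n=\lceil T/\sqrt L\rceil,\quad h_1=\log\frac{4K}\delta,\quad\lambda_1=\sqrt{\frac{Kh_1}n},\quad h_2=\log\frac4\delta,\quad\lambda_2=\sqrt{\frac{h_2}T}.$$
Run the following stages, and stop after $T$ rounds.

1. Follow $\mathrm{ALG}_T$. Accept exactly when the past samples of $A_t$ pass the test $(h_1,\lambda_1)$. End the stage after $n$ abstentions.
2. Follow a fresh copy of $\mathrm{ALG}_n$ for $n$ rounds, with the same acceptance rule applied to all past samples. Let $I$ be the arm pulled in a uniformly random round of this stage.
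3. Pull $I$ in every round. Accept exactly when its past Stage 3 samples pass the test $(h_2,\lambda_2)$.

The rule for choosing $I$ is taken from Bubeck et al. (2009).

### 4.1 Upper Bounds

Define
$$\Psi^{\rm RW}=\sqrt{KT}\,L^{1/4}+\sqrt{T\ell}.$$
With the convention $1/\Delta_1^2=\infty$, also define
$$C_a(\mu)=2\sum_{i>1}\frac{\mu_1\vee c-\mu_i\vee c}{\Delta_i^2}+2\sum_{i:\mu_i>c}\min\left\{\frac a{\mu_i-c},\ \frac{\mu_i-c}{\Delta_i^2}\right\}.$$

**Theorem 3.** *Algorithm 2 is $\delta$-safe, and its expected harm is at most $\delta\sqrt T$. If $\log(1/\delta_T)/\log T\to a\in[0,\infty)$, then*
$$\limsup_{T\to\infty}\frac{R^{\rm RW}_\mu(T)}{\log T}\le C_a(\mu).$$
*For all $\mu$ and $T\ge KL^{3/2}$,*
$$R^{\rm RW}_\mu(T)\lesssim\Psi^{\rm RW}+\sqrt L\sum_i\Delta_i+\sum_i(\mu_i-c)_+.$$
*For $\mu\in[c-1,c+1]^K$, the right side is $O(\Psi^{\rm RW})$.*

The proof is in Appendix C.1.

### 4.2 Lower Bounds

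**Theorem 4.** *If $\log(1/\delta_T)/\log T\to a\in[0,\infty)$, then every consistent family of $\delta_T$-safe policies satisfies*
$$\liminf_{T\to\infty}\frac{R^{\rm RW}_\mu(T)}{\log T}\ge C_a(\mu).$$
*If $T\ge KL^{3/2}$, then every $\delta$-safe policy satisfies $\sup_{\mu\in[c-1,c+1]^K}R^{\rm RW}_\mu(T)\gtrsim\Psi^{\rm RW}$.*

The next theorem shows why Algorithm 2 has to abandon its base algorithm.

**Theorem 5.** *Suppose that a $\delta$-safe policy has $R^{\rm CA}_\mu(T)\le\bar R$ on $[c-1,c+1]^K$, where $\sqrt{KT}\le\bar R\le T/(64\sqrt L)$. Then*
$$\sup_{\mu\in[c-1,c+1]^K}R^{\rm RW}_\mu(T)\gtrsim\frac{KT\sqrt L}{\bar R}.$$

Both theorems are proved in Appendix C.2.

**Asymptotic optimality.** The constant $C_0$ is the unconstrained constant of Yang et al. (2026). For $a>0$, each arm above $c$ adds the smaller of two costs: that of certifying it, and that of abstaining throughout its exploration.

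**Minimax optimality.** The following informal calculation explains the exponent $1/4$. An agent that samples a typical arm $m$ times can overlook an arm that is better by $1/\sqrt m$, which costs $T/\sqrt m$. If the good arms exceed $c$ by about $\sqrt{L/m}$, few of them can be certified within $m$ pulls. The exploration itself then costs $Km\sqrt{L/m}$. The two costs balance at $m=T/(K\sqrt L)$.

An optimal safe agent therefore explores less, by a factor $\sqrt L$, than a canonical one. Yang et al. attach an abstention rule to a sampling rule that satisfies (P1). By Theorem 5, every safe policy of that form has worst-case regret $\Omega(\sqrt{KTL})$ once $T/(KL)$ exceeds a constant.

**Expected harm and unknown horizons.** The fourth root persists when small violations count for little. Knowledge of the horizon, which the unconstrained problem does not require, is essential. Both facts are proved in Appendix C.3.

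**Proposition 1.** *The minimax lower bound in Theorem 4 also holds for every policy whose expected harm is at most $\delta\sqrt T$ on all instances. By Theorem 3, $\Psi^{\rm RW}$ is the minimax rate under this constraint too.*

**Proposition 2.** *If a single policy is $\delta$-safe for every horizon, then*
$$\limsup_{T\to\infty}\ \sup_{\mu\in[c-1,c+1]^K}\frac{R^{\rm RW}_\mu(T)}{\sqrt{T\log\log T}}\ge1-\delta.$$

## 5 Conclusions and Future Work

Because abstention comes with an observation, an agent can learn efficiently while, with high probability, never accepting a harmful arm. For fixed $\delta$, this guarantee is free to leading order on each instance. In the worst case it costs a factor of order $\log^{1/4}K$.

Two questions remain open. One is the fixed-regret asymptotic constant for polynomially small $\delta$, where certifying an arm requires samples from all the others. The other is the exact rate for policies that do not know the horizon.

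## Appendix A: Auxiliary Lemmas

We generate the interaction from a random seed and a table of rewards. The $s$-th entry of row $j$ is returned by the $s$-th pull of arm $j$. We often use the following Gaussian bound: an average of $s$ unit-variance samples exceeds its mean by $z>0$ with probability at most $e^{-sz^2/2}$. These bounds sum over $s\ge1$ to at most $2/z^2$.

**Lemma 1 (Change of measure).** *Suppose that under both $\mathbb P$ and $\mathbb P'$, row $j$ is i.i.d. Gaussian with unit variance and is independent of everything else. Suppose that its means differ by $d>0$, and that everything else has the same law. If an event $E$ depends on row $j$ only through its first $m$ entries, then for every $r>1$,*
$$|\mathbb P(E)-\mathbb P'(E)|\le\frac{d\sqrt m}2,\qquad\mathbb P(E)\le\big(e^{rmd^2/2}\,\mathbb P'(E)\big)^{1-1/r}.$$
*In particular, $\mathbb P(E)\le\sqrt{e^{md^2}\mathbb P'(E)}$.*

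*Proof.* The relative entropy of the first $m$ entries is $md^2/2$, so Pinsker's inequality gives the first bound. Their likelihood ratio $Z$ satisfies $\mathbb E'Z^r=e^{r(r-1)md^2/2}$. Hölder's inequality applied to $\mathbb E'[Z\mathbf 1_E]$ gives the second. ∎

The next lemma is the source of the fourth root, and it applies to both settings. In RG, put $\varepsilon=c$ and $u=0$. In RW, take any $\varepsilon>0$ and put $u=c+\varepsilon$.

A *null instance* has $\mu_K=u$ and $\mu_j\in\{u,u-2\varepsilon\}$ for all $j<K$. On a null instance, each abstention costs $\varepsilon$, and the harmful arms are those with mean $u-2\varepsilon$. Given an integer $m$, set $\eta=1/(4\sqrt m)$. For $j<K$, a *$j$-raised instance* is a null instance with $\mu_j$ replaced by $u+\eta$.

**Lemma 2 (Exploration forces abstention).** *Let $1\le m\le T/2$ and $32m\varepsilon^2\le L$. Every $\delta$-safe policy satisfies at least one of the following:*

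- *(a) $\mathbb E\sum_tB_t\ge Km/24$ on some null instance;*
- *(b) $\mathbb E[T-N_j]\ge T/8$ on some $j$-raised instance.*

*Proof.* Suppose that (b) fails. Draw a null instance uniformly at random. Let $\mathbb P_j^+$ and $\mathbb P_j^-$ be the laws conditional on $\mu_j=u$ and on $\mu_j=u-2\varepsilon$, respectively.

*Good arms are explored.* On every $j$-raised instance, Markov's inequality gives $\mathbb P(N_j<m)\le1/4$. Lemma 1 with $d=\eta$ then yields
$$\mathbb P_j^+(N_j\ge m)\ge5/8.\tag{3}$$

*Few arms are accepted early.* Let $F$ be the event that some harmful arm is accepted. Let $E_j$ be the event that arm $j$ is accepted within its first $m$ pulls, and that no harmful arm is accepted before the first acceptance of $j$. This event is determined by the seed, the other means, the other rows, and the first $m$ entries of row $j$.

On $E_j\cap\{\mu_j=u-2\varepsilon\}$, arm $j$ is the first harmful arm to be accepted. These events are therefore disjoint subsets of $F$, so $\sum_{j<K}\mathbb P_j^-(E_j)\le2\delta$. Lemma 1 with $d=2\varepsilon$, together with Jensen's inequality, gives
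$$\frac1{K-1}\sum_{j<K}\mathbb P_j^+(E_j)\le\sqrt{e^{L/8}\,\frac{2\delta}{K-1}}\le2e^{-7L/16}<0.4.$$
The last step uses $L\ge\log40$.

*Counting abstentions.* Let $G_j$ be the event that $N_j\ge m$ and the first $m$ pulls of arm $j$ are all abstentions. Then $\{N_j\ge m\}\subseteq G_j\cup E_j\cup F$. Safety holds on every instance, so $\mathbb P_j^+(F)\le1/20$. The average of $\mathbb P_j^+(G_j)$ over $j<K$ is thus at least $0.625-0.4-0.05>1/6$.

Under the prior, the expected number of abstentions is at least $m(K-1)/12\ge Km/24$. This proves (a). ∎

The following is the argument of Lai and Robbins (1985), in the form that we need.

**Lemma 3.** *Suppose that $\theta<\mu_1$. For every consistent family, every $i>1$ and every $\rho\in(0,1)$,*
$$\mathbb P_\mu\big(N_i\le2\rho\Delta_i^{-2}\log T\big)\to0.$$

*Proof.* Choose $\gamma>0$ and $r>1$ with $r\rho(1+\gamma/\Delta_i)^2<1$. Let $m=\lfloor2\rho\Delta_i^{-2}\log T\rfloor$, and obtain $\mu'$ by raising $\mu_i$ to $\mu_1+\gamma$. Under $\mu'$, each round with $A_t\ne i$ costs at least a positive constant. Consistency therefore gives $\mathbb P_{\mu'}(N_i\le m)\le T^{-1+o(1)}$. Apply Lemma 1 with $d=\Delta_i+\gamma$. ∎

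**Lemma 4 (The acceptance test).** *Let $\bar Y_s$ be the running averages of i.i.d. $\mathcal N(\nu,1)$ variables, and write $w=w_{h,\lambda}$. Define*
$$U=\#\{1\le s\le T:\bar Y_s\ge w(s)\},\qquad V=1+\#\{s\ge1:\bar Y_s<w(s)\}.$$

- *(i) If $\nu<0$, then $\mathbb P(U>0)\le2e^{-h}$ and $\mathbb EU\le e^{-h}\min\{T,2/\nu^2\}$.*
- *(ii) If $\nu\ge2\lambda$, then $\nu\,\mathbb EV\le\nu+8h/\lambda$.*
- *(iii) If $\nu>0$ and $\rho\in(0,1)$, then $\mathbb EV\le2h/(\rho^3\nu^2)+C$, where $C$ depends only on $\nu$ and $\rho$.*

*Proof.* (i) Apply Ville's inequality to the martingale $\exp(\lambda s(\bar Y_s-\nu)-\lambda^2s/2)$. It shows that the first boundary is ever crossed with probability at most $e^{-h}$. The second is crossed with probability at most $\sum_se^{-h}/(s(s+1))=e^{-h}$.

Both boundaries are at least $\sqrt{2h/s}$. Hence $\mathbb P(\bar Y_s\ge w(s))\le e^{-h}e^{-s\nu^2/2}$, and summing over $s\le T$ bounds $\mathbb EU$.

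For $\nu>0$ and $\rho\in(0,1)$, the event $\bar Y_s<w(s)$ requires $w(s)>\rho\nu$ or $\bar Y_s<\rho\nu$. Therefore
$$\mathbb EV\le1+\#\{s:w(s)>\rho\nu\}+\frac2{(1-\rho)^2\nu^2}.$$

(ii) Take $\rho=1/2$. Then $w(s)>\nu/2$ forces $s<4h/(\lambda\nu)$. Also $8/\nu\le4h/\lambda$, which gives the claim.

(iii) The inequality $w(s)>\rho\nu$ forces $\rho^2\nu^2s<2h+2\log(s(s+1))$. For a suitable $C'=C'(\nu,\rho)$, we have $2\log(s(s+1))\le(1-\rho)\rho^2\nu^2s+C'$ for all $s$. Hence $s<(2h+C')/(\rho^3\nu^2)$. ∎

## Appendix B: Analysis of the Fixed-Regret Setting

### B.1 Upper Bounds

*Proof of Theorem 1.* Option 1 is safe and has regret $cT$.

**Option 2.** Imagine that the tournament is completed even if the horizon intervenes. At most $2K/2^k$ arms enter step $k$, and $m_k\le2m(3/2)^k$. The tournament therefore uses at most $16Km$ pulls.

Let $Z_k$ be the decrease in the largest surviving mean during step $k$, so that $\Delta_I=\sum_kZ_k$. Condition on the past and fix a best survivor. If it has a bye or wins, then $Z_k=0$. If its opponent is worse by $d\ge0$, then $Z_k\le d$, and it loses with probability at most $e^{-m_kd^2/4}$. Hence
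$$\mathbb P(Z_k>z)\le e^{-m_kz^2/4},\qquad\mathbb EZ_k\le m_k^{-1/2}.$$
It follows that $\mathbb E\Delta_I\le6/\sqrt m$. The thresholds $z_k=(c/10)(0.9)^k$ sum to $c$, so
$$\mathbb P(\Delta_I>c)\le\sum_{k\ge0}\exp\Big(-\frac{mc^2}{400}(1.215)^k\Big)\le\sum_{k\ge0}\delta^{2(1+k/5)}\le\delta.$$
Option 2 is therefore safe. Its regret is at most
$$16cKm+\frac{6T}{\sqrt m}\lesssim\frac{K\ell}c+(cKT^2)^{1/3}+cK.$$

**Option 3: safety.** Draw the screening samples from a separate infinite table, independent of a complete run of $\mathrm{ALG}_T$. Let $G$ be the event that $|\bar\mu_{i,k}-\mu_i|\le\beta_k$ for all $i$ and $k$. A union bound gives $\mathbb P(G^c)\le Ke^{-h}\le\delta$. On $G$, every arm in every $S_k$ has $\Delta_i\le c$.

**Option 3: minimax upper bound.** Let $Q$ count the screening pulls, and let $W$ count the abstentions on pulls of $\mathrm{ALG}_T$. If $k$ epochs are started, then $Q\le Kmk$ and $W\ge Kmk(k-1)/2$. Thus
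$$Q\le Km+\min\{W,\sqrt{2KmW}\}.\tag{4}$$

Since $2k(k+1)\le4^k$, we have $\beta_k^2\le4h/m\le c^2/64$. If all screening errors in epoch $k$ are at most $c/8$, then $S_k$ contains every arm with $\Delta_i\le c/2$. This condition fails with probability at most $2Ke^{-2kh}\le e^{-k}$. Such arms therefore contribute at most $Km\sum_kke^{-k}\le Km$ to $\mathbb EW$.

Every other arm has $c<2\Delta_i$. Writing $R_0=\sum_i\Delta_i\mathbb EM_i(T)$, we obtain $c\,\mathbb EW\le cKm+2R_0$. By (4),
$$R^{\rm RG}_\mu(T)\le R_0+c\,\mathbb E[Q+W]\le5R_0+3cKm\lesssim\frac{KL}c+\sqrt{KT}+cK+\sum_i\Delta_i.$$
The last step uses (P1) and $\log(1+y)\le y$.

This proves the general bound. If $c\le1$ and $\mu\in[-2,2]^K$, the additive terms are $O(K)$. They arise only in Options 2 and 3, where $\Psi^{\rm RG}\ge K\ell/c\ge K$.

**Asymptotic upper bound.** For large $T$, the algorithm selects Option 3. Moreover, $h\to\infty$ and $m=o(\log T)$.

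Let $\gamma=\min\{c-\Delta_i:\Delta_i<c\}>0$. We have $\beta_k^2\le c^2(1+\log(2k(k+1)))/(128k)$. Hence there is a $k_0$, independent of $T$, such that $\beta_k\le\gamma/4$ for all $k\ge k_0$. For these $k$, the set $S_k$ contains every arm with $\Delta_i<c$, unless some screening error exceeds $\gamma/4$. These arms thus contribute at most
$$Km\Big(k_0^2+2K\sum_kke^{-k\gamma^2/32}\Big)=o(\log T)$$
to $\mathbb EW$. By (P2), the remaining arms contribute $O(\log T)$. Then (4) and Jensen's inequality give $\mathbb EQ=o(\log T)$. The third sum in (1) is therefore $o(\log T)$.

For a harmful arm, independence gives $\mathbb EN_i^{(0)}\le\mathbb P(G^c)\,\mathbb EM_i(T)=o(\log T)$. Finally, $\mathbb EN_i\le\mathbb EM_i(T)+\mathbb EQ$. The claim follows from (1) and (P2). ∎

### B.2 Lower Bounds

*Proof of Theorem 2.*

**Asymptotic lower bound.** Apply Lemma 3 to the first sum in (1), and let $\rho\uparrow1$.

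**Minimax lower bound, Phases I and II.** We adapt the sample complexity argument of Mannor and Tsitsiklis (2004). Take $\mu=0$ and $m=\lfloor\ell/(32c^2)\rfloor$. Let $\sigma$ be the first round with an acceptance. Let $E_j$ be the event that $\sigma\le T$, that $A_\sigma\ne j$, and that arm $j$ is pulled at most $m$ times before $\sigma$.

If $\mu_j$ is raised to $2c$, then $E_j$ implies a harmful acceptance. Lemma 1 gives $\mathbb P_0(E_j)\le\delta^{7/16}<0.27$. Hence $Z=K-1-\sum_j\mathbf 1_{E_j}$ lies in $[0,K]$ and satisfies $\mathbb E_0Z\ge0.23K$.

If $\sigma\le T$, there are at least $(m+1)Z$ abstentions. Otherwise there are $T$. In both cases there are at least $(Z/K)\min\{T,(m+1)K\}$. Therefore
$$R_0^{\rm RG}(T)\gtrsim\min\{cT,K\ell/c\},\tag{5}$$
which is the required bound in these two phases.

**Phases III and IV.** Set $m_0=\min\{x^{4/3},L\}/(32c^2)$, so that $\sqrt{KT}\,\psi(x)=32cKm_0$. If $m_0<1$, then (5) suffices, because $cK\le\min\{cT,K\ell/c\}$.

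Otherwise take $m=\lfloor m_0\rfloor\ge m_0/2$. We have $32mc^2\le L$, and $m\le T/(32K)$ because $x\ge1$. Thus Lemma 2 applies, and its instances lie in $[-2,2]^K$.

In case (a), the regret is at least $cKm_0/48$. In case (b), every round with $A_t\ne j$ costs at least $\eta\wedge c\ge cx^{-2/3}$. The regret is then at least $\sqrt{KT}\,x^{1/3}/8\ge\sqrt{KT}\,\psi(x)/8$.

**Phase V.** Yang et al. (2026, proof of Theorem 2) show that every policy has regret $\gtrsim\sqrt{KT}\wedge cT$ on some instance in $[0,2\sqrt{K/T}]^K$. Since $x\ge1$, this is the required bound. ∎

## Appendix C: Analysis of the Fixed-Reward Setting

Write $\nu_i=\mu_i-c$.

### C.1 Upper Bounds

*Proof of Theorem 3.* For Stages 1 and 2, apply Lemma 4 to each arm's rewards minus $c$. The accepted pulls of that arm number at most $U$, and its abstained pulls at most $V$. Conditionally on the past, the same holds for arm $I$ in Stage 3.

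**Safety and harm.** By Lemma 4(i), a harmful arm is accepted with probability at most $2Ke^{-h_1}+2e^{-h_2}=\delta$. The same lemma gives $|\nu|\,\mathbb EU\le e^{-h}\sqrt{2T}$. The expected harm is thus at most
$$(Ke^{-h_1}+e^{-h_2})\sqrt{2T}\le\delta\sqrt T.$$
It is also at most $\sum_{i:\nu_i<0}4/|\nu_i|$, which is $O(1)$ for fixed $\mu$.

**Pull counts.** Let $p$ be the probability that Stage 2 is entered. Once it is entered, imagine completing it even if the horizon intervenes. Then $I=i$ with conditional probability $\mathbb EM_i(n)/n$. Hence
$$\mathbb EN_i\le\mathbb EM_i(T)+p\,(1+T/n)\,\mathbb EM_i(n).\tag{6}$$

**Minimax upper bound.** By (6) and (P1), the first sum in (1) is at most a constant times
$$T\sqrt{K/n}+\frac Tn\sum_i\Delta_i\le\sqrt{KT}\,L^{1/4}+\sqrt L\sum_i\Delta_i.$$
The second sum is the expected harm, so it remains to bound the third.

Stages 1 and 2 contain at most $2n$ abstentions. In these stages, the arms with $0<\nu_i<2\lambda_1$ therefore contribute at most $4\lambda_1n$. By Lemma 4(ii), the arms with $\nu_i\ge2\lambda_1$ contribute at most $\sum_i(\nu_i)_++8Kh_1/\lambda_1$. The total is at most
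$$12\sqrt{Knh_1}+\sum_i(\nu_i)_+.$$
The same split bounds the contribution of Stage 3 by $10\sqrt{Th_2}+\max_i(\nu_i)_+$.

Since $n\le2T/\sqrt L$, $h_1\le2L$ and $h_2\le2\ell$, the stated bound follows. On $[c-1,c+1]^K$, the additive terms are $O(K\sqrt L)=O(\sqrt{KT})$.

**Asymptotic upper bound.** If $\mu_1\le c$, the regret equals the expected harm, which is $O(1)$. Assume now that $\mu_1>c$.

Apply Lemma 4(iii) to arm 1 and (P2) to the other arms. The expected number of abstentions in Stage 1 is then $O(\log T)$. Markov's inequality gives $p=O((\log T)/n)$, so
$$p\,(1+T/n)=O\big(L(\log T)/T\big)\to0.$$
By (6), $\mathbb EN_i\le(2+o(1))\Delta_i^{-2}\log T$ for every $i>1$.

For $\nu_i>0$, Lemma 4(iii) with $\rho\uparrow1$ gives $\mathbb EN_i^{(1)}\le(2a+o(1))\nu_i^{-2}\log T$. Here Stage 3 contributes only $p\cdot O(\log T)$. Since also $N_i^{(1)}\le N_i$, substitution in (1) gives $C_a(\mu)$. ∎

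### C.2 Lower Bounds

*Proof of Theorem 4.*

**Asymptotic lower bound.** We may assume $\mu_1>c$, since otherwise $C_a(\mu)=0$. Lemma 3 shows that the first sum in (1) accounts for the first sum in $C_a(\mu)$. This settles the case $a=0$.

Now let $a>0$, $\nu_i>0$ and $\rho\in(0,1)$, and set $m=\lfloor2\rho a\nu_i^{-2}\log T\rfloor$. Let $E$ be the event that arm $i$ is accepted within its first $m$ pulls. Choose $\gamma>0$ and $r>1$ with $r\rho(1+\gamma/\nu_i)^2<1$.

If $\mu_i$ is lowered to $c-\gamma$, then $E$ has probability at most $\delta_T=T^{-a+o(1)}$. Lemma 1 gives $\mathbb P_\mu(E)\to0$. Outside $E$, we have $N_i^{(1)}\ge N_i\wedge m$.

For $i>1$, Lemma 3 bounds $N_i$ from below. For $i=1$, consistency gives $N_1/T\to1$ in probability. Letting $\rho\uparrow1$, we obtain
$$\liminf_{T\to\infty}\frac{\mathbb EN_i^{(1)}}{\log T}\ge2\min\{a\nu_i^{-2},\Delta_i^{-2}\}.$$
The third sum in (1) now accounts for the second sum in $C_a(\mu)$.

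**Minimax lower bound, first term.** Let $m$ be an integer with $L\le m\le T/2$, and set $\varepsilon=\sqrt{L/(32m)}$. The instances of Lemma 2 then lie in $[c-1,c+1]^K$. On a $j$-raised instance, a round with $A_t\ne j$ adds at least $\eta$ to both $R^{\rm RW}$ and $R^{\rm CA}$. Thus some instance satisfies
$$R^{\rm RW}_\mu(T)\ge\frac K{24}\sqrt{\frac{mL}{32}}\qquad\text{or}\qquad R^{\rm RW}_\mu(T)\wedge R^{\rm CA}_\mu(T)\ge\frac T{32\sqrt m}.\tag{7}$$

Take $m=\lceil T/(K\sqrt L)\rceil$. Since $T\ge KL^{3/2}>14$ and $K\sqrt L>3.8$, we have $L\le m\le T/2$ and $m\le2T/(K\sqrt L)$. Both bounds in (7) are then of order $\sqrt{KT}\,L^{1/4}$.

**Minimax lower bound, second term.** Let $\varepsilon=\sqrt{\ell/(8T)}\le1$. Let $\mu'$ have all means equal to $c-\varepsilon$, and obtain $\mu$ by raising the first mean to $c+\varepsilon$. Safety implies
$$\frac1T\sum_t\mathbb P_{\mu'}(B_t=0)\le2\delta.\tag{8}$$
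By Lemma 1 and Jensen's inequality,
$$\frac1T\sum_t\mathbb P_\mu(B_t=0)\le\sqrt{2\delta e^{\ell/2}}<0.7.$$
Hence $R^{\rm RW}_\mu(T)\ge0.3\,\varepsilon T\gtrsim\sqrt{T\ell}$. ∎

*Proof of Theorem 5.* Let $y=(T/(64\bar R))^2$ and $m=\lceil y\rceil$. The assumptions give $L\le y\le m\le2y\le T/2$. Since $T/(32\sqrt m)\ge\sqrt2\,\bar R$, the second alternative in (7) is impossible. The first alternative is the claimed bound. ∎

### C.3 Expected Harm and Unknown Horizons

*Proof of Proposition 1.* The harm constraint bounds the left side of (8) by $\delta\sqrt{8/\ell}\le2\delta$. The term $\sqrt{T\ell}$ therefore follows as before.

If $L<14$, the other term is of order $\sqrt{KT}$. Every policy has regret of at least this order on some instance in $[c,c+2\sqrt{K/T}]^K$ (Yang et al., 2026, proof of Theorem 4).

Now let $L\ge14$, $m=\lceil T/(K\sqrt L)\rceil$ and $\varepsilon=\sqrt{L/(32m)}$. It suffices to recover the conclusion of Lemma 2. Suppose that (b) fails. Then (3) holds, since its derivation did not use safety.

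Let $E_{j,s}$ be the event that the $s$-th pull of arm $j$ occurs and is accepted. Let $q^\pm$ be the average of $\mathbb P_j^\pm(E_{j,s})$ over $j<K$ and $s\le m$. The expected harm under the prior is at least $\varepsilon Kmq^-/4$, and $\varepsilon m\ge\sqrt{T/(32K)}$. Hence
$$q^-\le23\delta/\sqrt K\le23e^{-L/2}.$$
Lemma 1 and Jensen's inequality give $q^+\le\sqrt{23e^{-3L/8}}<0.4$. By (3), the expected number of abstentions under the prior is at least
$$\tfrac12(K-1)\,m\,(0.625-0.4)\ge Km/24.$$
This is (a). ∎

*Proof of Proposition 2.* We use disjoint time windows, in the spirit of Farrell (1964). Let $\mathbb P_\varepsilon$ be the law under the instance $(c+\varepsilon,c-1,\dots,c-1)$, and let $\sigma$ be the first round with an acceptance.

For $\varepsilon<0$, safety gives $\mathbb P_\varepsilon(\sigma\le T)\le\delta$. Letting $\varepsilon\uparrow0$ by Lemma 1, and then $T\to\infty$, yields $\mathbb P_0(\sigma<\infty)\le\delta$.

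Set $T_k=k!$, $\varepsilon_k=\sqrt{(\log k)/T_k}$ and $q_k=\mathbb P_0(T_{k-1}<\sigma\le T_k)$. The $q_k$ are summable, so $kq_k\to0$ along a subsequence. The two bounds of Lemma 1 give
$$\mathbb P_{\varepsilon_k}(\sigma\le T_k)\le\delta+\tfrac12\sqrt{(\log k)/k}+\sqrt{kq_k}.$$
Along that subsequence, the regret at horizon $T_k$ is at least $(1-\delta-o(1))\sqrt{T_k\log k}$. Since $\log\log T_k\sim\log k$, the claim follows. ∎
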